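# Anticipation Without Harm: Exact Limits of Finite Preview in Linear-Quadratic Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much $N$ steps of preview can improve on the linear-quadratic regulator (LQR) when the improvement must hold for every reference. The setting is unconstrained, time-invariant tracking of full-state references, and controllers are compared by the ratio of their regrets. Any-time any-horizon observed control adds to LQR a term computed from the reference increments in the preview window. For controllable single-input plants, the best ratio that any such term can guarantee, even a nonlinear one, is given exactly by a Chebyshev problem. If $k\ge2$ closed-loop poles satisfy $|1-\lambda|\le\delta|1+\lambda|$ with $\delta<1$, no such term guarantees an improvement for $N\le k/(100\delta)$. An example shows that the published algorithm can exceed the LQR cost by any factor, at every $N\ge1$. When memory is allowed, the best ratio for every stabilizable plant is the least $\gamma\ge0$ with $(1-\gamma)W\preceq W_N$, where $W_N$ and $W$ are the $N$-step and infinite closed-loop controllability Gramians. One additional forward filter attains this ratio against LQR or any other deterministic preview-free baseline.

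**Index Terms:** Observed Control, Preview Control, Lower Bounds, Regret, Positive-Real Polynomials, Kalman Filtering

## I. Introduction

Model predictive control (MPC) can act on a reference before it arrives. A finite horizon, however, shows only part of the reference, and the unseen part may turn an early action into a mistake. Hamzezadeh and Petruska [1] split linear-quadratic MPC into reactive LQR feedback and an anticipatory term computed by a forward Kalman pass. Their Theorem 4 states that the sum retains at least the performance of LQR at any horizon. This work asks when such a promise can hold for every reference, and how much more can be promised. The relevant approaches are reviewed first.

*Preview control* classically truncates the optimal feed-forward sum [2]. Its regret, the cost in excess of the clairvoyant optimum, has bounds that decay geometrically in the horizon [3]. These bounds do not compare the controller with LQR on the same reference.

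*Competitive methods* measure regret against the disturbance energy or the optimal cost [4]–[6]. Sabag, Lale, and Hassibi [5] reduce weighted problems of this kind to Nehari's problem [7], using an invertible factor of the weight. Measuring against the regret of LQR gives a singular weight whenever there are fewer inputs than states.

*Baseline-improvement methods* are closest to this work. Building on [8], Li, Chen, and Li [9] multiply the regret of any preview-free controller by at most $\kappa^2(1-\kappa^{-1/2})^{2\lfloor N/\nu\rfloor}$. Here $\kappa$ is a condition number and $\nu$ is the controllability index. Their result covers smooth, strongly convex costs, but the factor exceeds one at short horizons. Their lower bound concerns a worst-case plant and is measured against the path length of the reference.

The primary contribution of this work is a pair of exact limits for time-invariant quadratic problems, each valid plant by plant and at every horizon. The first applies to the window-only architecture of [1] on controllable single-input plants. The second applies to all controllers on all stabilizable plants. A second contribution is a separation between the two. With two slow poles, window-only anticipation needs a preview proportional to their time constant, whereas $n$ samples suffice for an $n$-state plant if memory is allowed. A third contribution is a forward-only controller that attains the second limit. Finally, examples show that the performance statement of [1] fails reference by reference, and that input saturation can rule out any guaranteed improvement.

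Section II sets up the problem. Section III treats window-only anticipation, Section IV treats memory, and Section V gives the examples. Readers interested in implementation can begin with Algorithm 1.

## II. Preliminaries

The notation $\|x\|_P^2$ means $x^\top Px$. The identity is $\mathbb I$, the conjugate transpose is $A^*$, and the pseudo-inverse is $A^\dagger$. Norms of vectors and sequences are $\ell^2$ norms.

### A. Tracking with Preview

Let the plant $x_{t+1}=Ax_t+Bu_t$ have $n$ states and $m$ inputs. For a reference $z_t$, the error $e_t=x_t-z_t$ and the cost satisfy

$$e_{t+1}=Ae_t+Bu_t+w_t,\qquad w_t=Az_t-z_{t+1},\qquad J=\sum_{t\ge0}\ell(e_t,u_t).\tag{1}$$

**Assumption 1.** The pair $(A,B)$ is stabilizable and $\ell$ is a positive definite quadratic form. The *increments* $w_t\in\mathbb R^n$ are arbitrary, except that only finitely many are nonzero.

Thus the reference is eventually a free motion of the plant, and it is bounded if the powers of $A$ are. The increments may equally be previewed disturbances. The lower bounds in Sections III and IV use the freedom to choose $w_t$ in every direction.

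The augmented problem of [1], with positive definite weights, has the form (1). Its state consists of the plant state and the previous control, and its input is the control change. A full-state reference then includes a control target.

A controller has *preview* $N$ if $u_t$ depends only on $e_0$ and $w_0,\dots,w_{t+N-1}$. Its *regret* is $J-J^\star$, where $J^\star$ is the least cost with the whole reference known. It has *factor* $\gamma\ge0$ if

$$J-J^\star\le\gamma\,(J_{\rm lqr}-J^\star)\quad\text{for all } e_0 \text{ and } w.\tag{2}$$

For randomized controllers, $J$ is replaced by its expectation. A controller with factor one is never worse than LQR and is called *harmless*.

### B. Reactive and Anticipatory Components

The Riccati equation gives $P\succ0$, $H\succ0$, and a gain $K$ such that $F=A-BK$ is Schur stable and

$$\ell(e,u)+\|Ae+Bu\|_P^2=\|e\|_P^2+\|u+Ke\|_H^2.$$

The eigenvalues $\lambda_1,\dots,\lambda_n$ of $F$ are the closed-loop poles, and $\lambda_{\max}=\max_i|\lambda_i|$. Put $b=BH^{-1/2}$ and write every input as

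$$u_t=-Ke_t+H^{-1/2}a_t.$$

LQR is the choice $a=0$. The following completion of squares is standard; see, e.g., [3].

**Lemma 1.** Let Assumption 1 hold. Define $p_0=0$, $p_{t+1}=Fp_t+ba_t$, and

$$y_t=-\sum_{j\ge0}b^\top(F^\top)^jPw_{t+j}.$$

Then $J$ is finite exactly when $a\in\ell^2$, and in that case

$$J-J_{\rm lqr}=\sum_{t\ge0}\big(\|a_t\|^2+2w_t^\top Pp_{t+1}\big),\qquad J-J^\star=\|a-y\|^2.\tag{3}$$

*Proof.* If $J$ is finite, then $e,u\in\ell^2$, so $a\in\ell^2$. Conversely, $a\in\ell^2$ gives $e,u\in\ell^2$ by stability of $F$. The Riccati identity yields

$$\ell(e_t,u_t)=\|e_t\|_P^2-\|e_{t+1}\|_P^2+\|a_t\|^2+2w_t^\top Pe_{t+1}-\|w_t\|_P^2.$$

The error $e_t$ equals the LQR error plus $p_t$, so summing gives the first identity. Expanding $p_{t+1}$ turns its right side into $\|a-y\|^2-\|y\|^2$, which gives the second. ∎

## III. Window-Only Anticipation

Let $N\ge1$, and let $\omega_t=(w_t,\dots,w_{t+N-1})$. A *window law* is a controller of the form $a_t=\alpha_t(\omega_t)$, with arbitrary Borel functions $\alpha_t$. It is *stationary* if $\alpha_t=\alpha$ for all $t$.

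Algorithm 4 of [1] computes its anticipatory term by solving the horizon-$N$ problem from zero error. It is therefore a stationary linear window law. So is unconstrained MPC with the Riccati terminal cost.

**Assumption 2.** There is one input, and $(A,B)$ is controllable.

### A. The Exact Limit

Define the closed-loop polynomial and the ideal feed-forward row by

$$\varphi(\zeta)=\det(\mathbb I-\zeta F),\qquad T(\zeta)=-b^\top(\mathbb I-\zeta F^\top)^{-1}P.$$

Let $\mathcal P_N$ be the real polynomials of degree at most $N-n$, with $\mathcal P_N=\{0\}$ if $N<n$. A linear law $\Lambda\omega_t=\sum_{j<N}\Lambda_jw_{t+j}$ is identified with the row $\Lambda(\zeta)=\sum_{j<N}\Lambda_j\zeta^j$.

**Lemma 2.** Let Assumptions 1–2 hold. The linear laws for which $\Lambda(\zeta)$ is a scalar multiple of $T(\zeta)$ at every point of the unit circle are exactly $\Lambda=p\varphi T$ with $p\in\mathcal P_N$.

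*Proof.* The entries of $\varphi T$ are polynomials of degree at most $n-1$, so each $p\varphi T$ is such a law.

These entries are linearly independent. Indeed, $Tq\equiv0$ gives $b^\top(F^\top)^jPq=0$ for all $j$, and controllability forces $q=0$. Hence there are real vectors $q_0,q_1$ with $\varphi Tq_0=1$ and $\varphi Tq_1=\zeta^{n-1}$.

Suppose $\Lambda=c\,\varphi T$ on the circle for a scalar function $c$. Then $c$ agrees with the polynomial $p=\Lambda q_0$. Since $p\zeta^{n-1}=\Lambda q_1$ has degree less than $N$, it follows that $p\in\mathcal P_N$. ∎

Nonlinear laws are handled by testing them on Gaussian references. Let $\mathcal S$ be the convex cone of positive definite Hermitian $n\times n$ trigonometric polynomials with $S(-\theta)=\overline{S(\theta)}$. Each $S\in\mathcal S$ is the spectral density of a real, centered, stationary Gaussian process $w$. For this process, $\omega_0$ has a positive density. For rows $U,V$ with summable real coefficients,

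$$\mathbb E\Big[\sum_jU_jw_j\,\sum_jV_jw_j\Big]=\frac1{2\pi}\int_{-\pi}^{\pi}U(e^{i\theta})S(\theta)V(e^{i\theta})^*\,d\theta.\tag{4}$$

**Lemma 3.** Let $X(\theta)$ be continuous, periodic, and Hermitian, with $X(-\theta)=\overline{X(\theta)}$. If $\int\operatorname{tr}(XS)\,d\theta\ge0$ for all $S\in\mathcal S$, then $X\succeq0$ everywhere.

*Proof.* With $\mathcal K_L$ the Fejér kernel, take

$$S(\theta)=\mathbb I/L+\mathcal K_L(\theta-\theta_0)\,qq^*+\mathcal K_L(\theta+\theta_0)\,\bar qq^\top.$$

The integral tends to $4\pi\,q^*X(\theta_0)q$ as $L\to\infty$. ∎

**Theorem 1.** Let Assumptions 1–2 hold.

1. The least factor of a window law with preview $N$ is $\mu_N^2$, where
$$\mu_N=\min_{p\in\mathcal P_N}\ \max_{|\zeta|=1}|1-p(\zeta)\varphi(\zeta)|.$$
2. Suppose no nonzero $p\in\mathcal P_N$ has $\operatorname{Re}(p\varphi)\ge0$ on the unit circle. Then $\mu_N=1$, and every harmless stationary window law has $\alpha=0$ almost everywhere.

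*Proof.* For the law $\Lambda=p\varphi T$, the sequence $y-a$ is obtained by applying $1-p\varphi$ to $y$, with $\zeta$ acting as the left shift. Parseval's identity and (3) show that $\mu_N^2$ is attained.

For the lower bounds, fix $S\in\mathcal S$ and let $w,y,\omega$ be the associated stationary processes. Run the controller on $w_0,\dots,w_{L-1},0,0,\dots$, and denote the corresponding ideal term by $y^L$. The controller's window is $\omega_t$ for $t\le L-N$. Also, $y_t^L=0$ for $t\ge L$, and

$$\big(\mathbb E(y_t^L-y_t)^2\big)^{1/2}\le Cr^{L-t}\qquad(0\le t<L),\tag{5}$$

where $C$ and $r<1$ do not depend on $L$.

*Part 1.* Suppose a window law has factor $\gamma$. Gaussian conditional means are linear, so for $t\le L-N$,

$$\mathbb E(a_t-y_t)^2\ge\eta:=\min_\Lambda\mathbb E(\Lambda\omega_0-y_0)^2.$$

Take expectations in $\|a-y^L\|^2\le\gamma\|y^L\|^2$ and use (5). This gives $L\eta\le\gamma L\,\mathbb Ey_0^2+O(1)$. Hence, for each $S$, the function

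$$f_S(\Lambda)=\mathbb E(\Lambda\omega_0-y_0)^2-\gamma\,\mathbb Ey_0^2$$

has a nonpositive minimum.

This function is linear in $S$, and convex and coercive in $\Lambda$. For finitely many $S_i$, the minimax theorem on their convex hull gives $\min_\Lambda\max_if_{S_i}(\Lambda)\le0$. The compact sets $\{f_S\le0\}$ therefore have the finite intersection property, so they have a common point $\Lambda$. By (4) and Lemma 3,

$$|(\Lambda(\zeta)-T(\zeta))q|^2\le\gamma|T(\zeta)q|^2\qquad(q\in\mathbb C^n,\ |\zeta|=1).$$

Thus $\Lambda(\zeta)$ vanishes on the kernel of the nonzero row $T(\zeta)$. Lemma 2 gives $\Lambda=p\varphi T$, and then $|1-p\varphi|^2\le\gamma$ on the circle.

*Part 2.* If $\mu_N<1$, a minimizer has $\operatorname{Re}(p\varphi)>0$, contrary to the hypothesis. Hence $\mu_N=1$.

Suppose $\alpha$ is harmless and is not zero almost everywhere. Harmlessness gives $\|a\|\le2\|y\|$. Applying this to a reference consisting of a single window shows that $|\alpha(\omega)|\le C'\|\omega\|$.

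Take expectations in $\sum_t(a_t^2-2a_ty_t^L)\le0$, divide by $L$, and let $L\to\infty$. This gives

$$0<\mathbb E\alpha(\omega_0)^2\le2\,\mathbb E[\alpha(\omega_0)y_0].$$

So $y_0$ is not independent of $\omega_0$. They are jointly Gaussian, and therefore $\mathbb E[y_0\omega_0]\ne0$.

As $S$ varies, these vectors form a convex subset of $\mathbb R^{nN}$ that omits the origin. Separation gives $\Lambda\ne0$ with $\mathbb E[y_0\Lambda\omega_0]\ge0$ for every $S$. Lemma 3 then gives $\operatorname{Re}(Tq\,\overline{\Lambda q})\ge0$ on the circle for all $q$.

If $\Lambda(\zeta)$ were not a multiple of $T(\zeta)$, some $q$ would have $Tq=1$ and $\Lambda q=-1$. Hence $\Lambda=p\varphi T$ with $p\ne0$ and $\operatorname{Re}(p\varphi)\ge0$, a contradiction. ∎

### B. Minimum Useful Preview

A slow pole places a zero of $p\varphi$ near $\zeta=1$. A positive-real polynomial can have several such zeros only if its degree is large. The proof uses the classical device of dividing out zeros by Blaschke factors.

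**Theorem 2.** Let Assumptions 1–2 hold.

1. Suppose $k\ge2$ closed-loop poles, counted with multiplicity, satisfy $|1-\lambda_i|\le\delta|1+\lambda_i|$, where $0<\delta<1$. If $N\le k/(100\delta)$, then $\mu_N=1$. Moreover, every stationary window law that is not zero almost everywhere is strictly worse than LQR on some reference.
2. If $N\ge2n\lceil3/(1-\lambda_{\max})\rceil$, then $\mu_N\le3/8$.

*Proof. Part 1.* Suppose $p\in\mathcal P_N$ is nonzero and $\operatorname{Re}(p\varphi)\ge0$ on the circle. By Theorem 1, it suffices to prove that $N>k/(100\delta)$. Put

$$f(s)=(p\varphi)\Big(\frac{1-s}{1+s}\Big).$$

This function is nonconstant, maps the open right half-plane into itself, and is positive for $s>0$. The polynomial $(1+s)^Nf(s)$ vanishes at the $k$ points $s_i=(\lambda_i-1)/(\lambda_i+1)$. These satisfy $\operatorname{Re}s_i<0$ and $|s_i|\le\delta$.

Let $\rho=41\delta/2$ and scale $p$ so that $f(\rho)=1$. The Schwarz lemma gives

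$$\frac{|s+\rho|-|s-\rho|}{|s+\rho|+|s-\rho|}\le|f(s)|\le\frac{|s+\rho|+|s-\rho|}{|s+\rho|-|s-\rho|}\qquad(\operatorname{Re}s>0).$$

In particular, $f(\delta)\ge\delta/\rho=2/41$. On the line $\operatorname{Re}s=\rho$,

$$|f(s)|\le\frac{(|s+\rho|+|s-\rho|)^2}{4\rho^2}\le\frac{|s|^2+\rho^2}{\rho^2}\le\frac{2|s-2\rho|^2}{\rho^2}.$$

Consider the rational function

$$h(s)=\frac{f(s)}{(s-2\rho)^2}\Big(\frac{1+s}{1+2\rho-s}\Big)^N\prod_{i=1}^k\frac{2\rho-\bar s_i-s}{s-s_i}.$$

It has no poles in $\operatorname{Re}s\le\rho$ and vanishes at infinity. On the boundary line, every factor after the first has modulus one. The maximum principle gives $|h(\delta)|\le2/\rho^2$. Since $|\delta-s_i|\le2\delta$ and $|2\rho-\bar s_i-\delta|\ge40\delta$,

$$\frac2{41}\le f(\delta)\le8\,e^{40\delta N}\,20^{-k}.$$

For $k\ge2$, this gives $e^{40\delta N}\ge20^k/164\ge(20/13)^k>e^{0.4k}$, as required.

*Part 2.* Let $L=\lceil3/(1-\lambda_{\max})\rceil$, so that $|\lambda_i|^L\le1/8$. Put $\psi(\zeta)=\prod_i(1-\lambda_i^L\zeta)$, and let $g$ be the Taylor polynomial of $1/\psi$ through degree $n-1$. Then $\psi(\zeta^L)g(\zeta^L)=p\varphi$, where

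$$p(\zeta)=g(\zeta^L)\prod_{i=1}^n\sum_{j<L}(\lambda_i\zeta)^j$$

is real and has degree at most $2nL-n$.

The $j$th coefficient of $1/\psi$ has modulus at most $\binom{n+j-1}{j}8^{-j}\le2^{n-1}4^{-j}$. On the circle, therefore,

$$|1-p\varphi|\le(9/8)^n\sum_{j\ge n}2^{n-1}4^{-j}=\tfrac23(9/16)^n\le\tfrac38.\qquad∎$$

*Remark.* Faster sampling does not remove the obstruction. Suppose $k\ge2$ poles have the form $e^{-\nu_i\Delta t}$ with $|\nu_i|\le\nu<1/\Delta t$. Then $|\tanh(\nu_i\Delta t/2)|\le\nu\Delta t$, so Part 1 applies with $\delta=\nu\Delta t$. A factor below one requires a preview time $N\Delta t>k/(100\nu)$.

## IV. Anticipation with Memory

### A. Two-Filter Correction

The construction does not need time invariance. Fix a baseline trajectory, and let $d_k,v_k$ be the deviations of the state and input from it:

$$d_{k+1}=A_kd_k+B_kv_k,\qquad d_0=0,\qquad C_\tau(v)=\sum_{k=0}^{\tau}c_k(d_k,v_k).$$

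Here $c_k$ is the stage cost minus that of the baseline, so $c_k(0,0)=0$.

**Assumption 3.** Each $c_k$ is a convex quadratic polynomial, strictly convex in $v$. At time $t$, stages $0,\dots,\tau_t$ are known, where $\tau_t\ge t$ is nondecreasing.

Fix the state at stage $s$. The cost of stages $s,\dots,\tau$ is a quadratic polynomial in the inputs. Its quadratic part $v^\top Mv$ is positive definite, because the first nonzero input contributes a positive term. Let $R$ be the linear map from these inputs to $d_{\tau+1}$, and define

$$\Sigma_s^\tau=RM^{-1}R^\top,\qquad\Sigma_{\tau+1}^\tau=0.$$

Let $G$ be the first block row of $M^{-1}R^\top$. Under the duality of [1], the optimal end state and $\Sigma_s^\tau$ are the predicted mean and covariance of a filter started at stage $s$. The matrix $G$ is the cross-covariance of the first input and the end state.

> **Algorithm 1: Two-Filter Observed Control**
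>
> At time $t$, set $\tau=\tau_t$. Initially, $\sigma_{-1}=1$.
>
> 1. Advance a pass that began at stage 0, and is never restarted, to stage $\tau$. Obtain its optimal end state $\bar d$ and $\Sigma_0^\tau$.
> 2. Run a pass over stages $t,\dots,\tau$ from the actual state $d_t$. Obtain its first optimal input $\hat v$, its end state $\hat d$, $\Sigma_t^\tau$, and $G$.
> 3. Choose $\sigma_t\in[0,\sigma_{t-1}]$ with $\sigma_t\Sigma_0^\tau\preceq\Sigma_{t+1}^\tau$.
> 4. Set $\xi=(\Sigma_t^\tau-\sigma_t\Sigma_0^\tau)^\dagger(\sigma_t\bar d-\hat d)$.
> 5. **Return** $v_t=\hat v+G\xi$.

The algorithm keeps open the option of collecting a fraction $\sigma_t$ of the saving of any competing trajectory. Extending such a bound one step at a time is the idea behind Parrott's completion lemma [10] and its use in proving Arveson's distance formula [11]. The proof below is direct and permits singular covariances.

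**Theorem 3.** Let Assumption 3 hold. Write $\mathcal I(t,\tau,\sigma)$ for the following statement:

> For every input sequence $v'$ on stages $0,\dots,\tau$, with end state $d'$, the applied inputs $v_0,\dots,v_{t-1}$ have an extension through stage $\tau$ that ends at $\sigma d'$ and has total cost at most $\sigma C_\tau(v')$.

Algorithm 1 satisfies $\mathcal I(t+1,\tau_t,\sigma_t)$ for every $t\ge0$.

*Proof.* Convexity and $c_k(0,0)=0$ give $c_k(\sigma d,\sigma v)\le\sigma c_k(d,v)$ for $\sigma\in[0,1]$. This has three consequences:

- $\mathcal I(0,\tau,\sigma)$ holds, by using $\sigma v'$.
- The statement survives an increase of $\tau$, by following $\sigma v'$ on the added stages.
- It survives a decrease of $\sigma$ to $\sigma'$, by applying it to $(\sigma'/\sigma)v'$.

It remains to show that one update takes $\mathcal I(t,\tau,\sigma)$ to $\mathcal I(t+1,\tau,\sigma)$, where $\tau=\tau_t$ and $\sigma=\sigma_t$. The superscript $\tau$ is omitted.

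Consider a pass from stage $s$ with the additional terminal cost $-2\xi^\top d_{\tau+1}$, and call its minimizer the *tilted optimum*. The tilt moves the optimal inputs by $M^{-1}R^\top\xi$ and the end state by $\Sigma_s\xi$.

Changing the tilted optimum by $h$ changes the original cost by $2\xi^\top Rh+h^\top Mh$. The least change in cost that moves its end state by $q$ is therefore

$$2\xi^\top q+E_s(q),\qquad E_s(q)=\sup_\beta\,(2\beta^\top q-\beta^\top\Sigma_s\beta).\tag{6}$$

Here $E_s(q)=q^\top\Sigma_s^\dagger q$ when $q$ is reachable, and $E_s(q)=\infty$ otherwise.

Let $m_0(\xi)$ be the minimum of $C_\tau-2\xi^\top d_{\tau+1}$ over all inputs. Let $m_t(\xi)$ be the minimum with $v_0,\dots,v_{t-1}$ fixed. The statement $\mathcal I(t,\tau,\sigma)$ gives, for all $\xi$,

$$0\le\sigma m_0(\xi)-m_t(\xi)=\text{const}-2\xi^\top(\sigma\bar d-\hat d)+\xi^\top(\Sigma_t-\sigma\Sigma_0)\xi.$$

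A nonnegative quadratic polynomial has a stationary point. Hence the $\xi$ of line 4 satisfies

$$\hat d+\Sigma_t\xi=\sigma(\bar d+\Sigma_0\xi).\tag{7}$$

For this $\xi$, let $\bar v$ and $\tilde v$ attain $m_0$ and $m_t$. By (7), the end state of $\tilde v$ is $\sigma$ times that of $\bar v$. The tilts therefore cancel in $m_t\le\sigma m_0$, leaving $C_\tau(\tilde v)\le\sigma C_\tau(\bar v)$. Line 5 applies $\tilde v_t$, and the remainder of $\tilde v$ is the tilted optimum from stage $t+1$.

Let $v'$ be any input sequence, and let its end state differ from that of $\bar v$ by $q$. Line 3 and the definition of $E_s$ give

$$E_{t+1}(\sigma q)\le\sigma E_0(q)<\infty.$$

By (6), the inputs after time $t$ can move the end state of $\tilde v$ by $\sigma q$, at a total cost of

$$C_\tau(\tilde v)+2\sigma\xi^\top q+E_{t+1}(\sigma q)\le\sigma\big(C_\tau(\bar v)+2\xi^\top q+E_0(q)\big)\le\sigma C_\tau(v').\qquad∎$$

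### B. The Exact Limit

Return to (1), and define

$$W_N=\sum_{j<N}F^jbb^\top(F^\top)^j,\qquad W=\lim_{N\to\infty}W_N,$$

$$\gamma_N=\min\{\gamma\in[0,1]:(1-\gamma)W\preceq W_N\}.$$

**Theorem 4.** Let Assumption 1 hold, with any number of inputs.

1. No controller with preview $N$ has a factor below $\gamma_N$, even if it is nonlinear, time-varying, or randomized.
2. Fix any deterministic baseline controller with preview zero. Suppose the available previews $N_t\ge0$ satisfy $N_{t+1}\ge N_t-1$; they need not be known in advance. Apply Algorithm 1 to the stage costs in (3), with $\sigma_t=1-\max_{s\le t}\gamma_{N_s}$. Whenever the baseline cost $J_{\rm base}$ is finite,
$$J-J^\star\le\gamma_N\,(J_{\rm base}-J^\star),\qquad N=\min_tN_t.$$

In particular, the least factor with preview $N$ is exactly $\gamma_N$.

*Proof. Part 1.* Let $e_0=0$, and suppose the controller has factor $\gamma$. When $w=0$, (2) and (3) force $a=0$ almost surely.

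Now let $w_\tau=P^{-1}q$ be the only nonzero increment, with $\tau\ge N$. The controller sees only zeros through time $\tau-N$, so $a_t=0$ for $t\le\tau-N$. By (3), its regret is at least $q^\top(W_{\tau+1}-W_N)q$. The regret of LQR is $q^\top W_{\tau+1}q$. Hence $(1-\gamma)W_{\tau+1}\preceq W_N$. Let $\tau\to\infty$.

*Part 2.* Let $a^0$ be the anticipatory sequence of the baseline. It can be simulated through stage $\tau_t=t+N_t$ at time $t$. With $v=a-a^0$ and $w_{-1}=0$, (3) gives

$$d_{k+1}=Fd_k+bv_k,\qquad c_k(d,v)=\|v\|^2+2v^\top a_k^0+2w_{k-1}^\top Pd.$$

Assumption 3 holds with $M=\mathbb I$. Also, $\Sigma_{t+1}^{\tau_t}=W_{N_t}$ and $\Sigma_0^{\tau_t}=W_{\tau_t+1}\preceq W$. The chosen $\sigma_t$ therefore satisfies line 3, and it eventually equals $1-\gamma_N$.

Apply Theorem 3 with $v'=y-a^0$. For all large $k$, the increment $w_{k-1}$ vanishes, so $c_k=\|v+a_k^0\|^2-\|a_k^0\|^2\ge-\|a_k^0\|^2$. Thus, for large $t$,

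$$C_t(v)\le(1-\gamma_N)\,C_{\tau_t}(v')+\sum_{k>t}\|a_k^0\|^2.$$

The right side tends to $(1-\gamma_N)(J^\star-J_{\rm base})$. The left side is consequently bounded above, which forces $a\in\ell^2$. It therefore tends to $J-J_{\rm base}$, and rearranging proves the claim. ∎

*Remark.* The inequality $\gamma_N<1$ holds exactly when $W_N$ and $W$ have the same range. It therefore holds for $N\ge n$, however slow the poles are.

*Remark.* With LQR as the baseline, the long pass reduces to $\bar d_{\tau+1}=F(\bar d_\tau-W_{\tau+1}Pw_\tau)$, with $\bar d_0=0$. The anticipatory term still depends only on the reference, as in [1], but now includes its past increments.

### C. Horizon Selection

For controllable $(A,B)$, define

$$D=\max_{|\zeta|=1}\big\|W^{-1/2}(\zeta\mathbb I-F)^{-1}b\big\|^2.$$

**Corollary 4.1.** Let Assumption 1 hold, with $(A,B)$ controllable. Then

$$\max\Big\{\lambda_{\max}^N,\ 1-\sqrt{N/D}\Big\}\le\sqrt{\gamma_N}\le\sqrt{D/(N+1)}.$$

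The shortest preview that achieves factor $1/4$ thus lies between $D/4$ and $4D$. For one input,

$$D=\max_{|\zeta|=1}\sum_{i=1}^n\frac{1-|\lambda_i|^2}{|\zeta-\lambda_i|^2}.\tag{8}$$

*Proof.* Change coordinates so that $W=\mathbb I$. Then $FF^\top+bb^\top=\mathbb I$ and $\mathbb I-W_N=F^N(F^N)^\top$. Hence $\sqrt{\gamma_N}=\|F^N\|\ge\lambda_{\max}^N$.

Choose $|\zeta|=1$ and a unit vector $v$ such that $q=(\zeta\mathbb I-F)^{-1}bv$ has norm $\sqrt D$. Iterating $\zeta q=Fq+bv$ gives

$$\zeta^Nq=F^Nq+\sum_{j<N}\zeta^{N-1-j}F^jbv.$$

The sum has norm at most $\sqrt N$, since $W_N\preceq\mathbb I$. Thus $\sqrt D\le\|F^N\|\sqrt D+\sqrt N$.

For the upper bound, drive $(F,b)$ with the input $b^\top(F^\top)^jx$ at time $-j-1$, for $j\ge0$, and with zero afterwards. This input has energy $\|x\|^2$ and produces the state $F^kx$ at each time $k\ge0$. Parseval's identity and $\|F\|\le1$ give

$$(N+1)\|F^Nx\|^2\le\sum_{k\ge0}\|F^kx\|^2\le D\|x\|^2.$$

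Finally, put $Z=\zeta\mathbb I-F$ with $|\zeta|=1$. Then $bb^\top=ZZ^*+FZ^*+ZF^\top$. Multiply by $Z^{-1}$ on the left and its adjoint on the right, and take traces. For one input this gives $\|Z^{-1}b\|^2=\sum_i\operatorname{Re}\frac{\zeta+\lambda_i}{\zeta-\lambda_i}$, which proves (8). ∎

## V. Case Studies and Discussion

### A. Unbounded Harm at Every Horizon

This example uses the original formulation of [1], with a zero control target. Consider the stabilizable plant

$$x^{(1)}_{t+1}=x^{(2)}_t+u_t,\qquad x^{(2)}_{t+1}=x^{(3)}_t,\qquad x^{(3)}_{t+1}=0,$$

with stage cost

$$\|x_t-z_t\|_Q^2+\tfrac14u_t^2+(u_t-u_{t-1})^2,\qquad Q=\operatorname{diag}(\tfrac14,\epsilon,\epsilon).$$

Let $x_0=0$, $u_{-1}=0$, $z_0=(0,1,-2)^\top$, and $z_t=0$ for $t\ge1$.

**Theorem 5.** For this example and every fixed $N\ge1$, the ratio of the cost of Algorithm 4 of [1] to the cost of LQR tends to infinity as $\epsilon\downarrow0$.

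*Proof.* The anticipatory term at time zero is the first control $u_0^{[N]}$ of the horizon-$N$ problem started from the state $z_0$. With $g=(1,-2,0,\dots)$, that problem minimizes

$$\tfrac14\sum_{k<N}(u_k+g_k)^2+\sum_{k\le N}\big(\tfrac14u_k^2+(u_k-u_{k-1})^2\big),$$

up to a constant. Its solution does not depend on $\epsilon$.

The normal matrix is tridiagonal, with diagonal $(\frac52,\dots,\frac52,\frac54)$ and off-diagonal entries $-1$. Let $\beta$ be the first column of its inverse. Then $\beta_0>0$, and the ratios $r_j=\beta_j/\beta_{j-1}$ satisfy

$$r_N=\tfrac45,\qquad r_j=\big(\tfrac52-r_{j+1}\big)^{-1}.$$

Thus $r_1>\frac12$ for every $N$, and $r_1\to\frac12$ as $N\to\infty$. Now

$$u_0^{[1]}=-\tfrac14\beta_0,\qquad u_0^{[N]}=-\tfrac14\beta_0(1-2r_1)\quad(N\ge2).$$

These values are all nonzero. They tend to zero, since $\beta_0=(\frac52-r_1)^{-1}$ is bounded.

The LQR gain is the limit of the finite-horizon gains, so it annihilates the initial error. LQR therefore leaves the plant at rest and pays $5\epsilon$. Algorithm 4 applies $u_0^{[N]}$ and pays at least $(u_0^{[N]})^2$. ∎

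The stability statement of [1] is unaffected, since the anticipatory term is a finite feed-forward sum.

### B. Repeated Poles

Take a controllable single-input plant with $n\ge2$ and all closed-loop poles at $\lambda\in(0,1)$. Such problems exist. Choose a controllable pair whose $A$ has this spectrum, solve $P-A^\top PA=\mathbb I$, and set

$$\ell(e,u)=\|e\|_P^2-\|Ae+Bu\|_P^2+hu^2.$$

For large $h$ this form is positive definite, and $K=0$.

By (8), $D=n(1+\lambda)/(1-\lambda)$. Theorems 1, 2, and 4 and Corollary 4.1 give the following shortest previews.

| Goal | Window laws | Controllers with memory |
|---|---|---|
| Any factor below one | between $D/100$ and $8D$ | exactly $n$ |
| Factor $1/4$ | between $D/4$ and $8D$ | between $D/4$ and $4D$ |

On this family, Theorem 2 is sharp up to an absolute constant. The ratio between the entries in the first row is unbounded as $\lambda\to1$.

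The estimate $N\approx\log\epsilon/(2\log\lambda_{\max})$ in [1] concerns convergence of the feedback gain. At $\epsilon=1/4$ it is at most $1/(1-\lambda)$. If used to size the anticipatory horizon here, it would be too short by a factor of at least $n/4$.

### C. Input Constraints

Constraints are left for future work in [1], and Theorem 4 does not extend to them in general. Take $x_{t+1}=x_t+u_t$, $|u_t|\le1$, and $x_0=0$, with stage cost $(x_t-z_t)^2+u_t^2$. Use saturated LQR as the baseline.

For an integer $R>N$, let $z_R=R^2$ and let all other targets be zero. A controller with a finite factor must rest until it sees a nonzero target. Hence $|x_R|\le N$ and $J\ge R^4-2NR^2$.

The baseline pays $R^4+O(1)$. Ramping at full speed to $x_R=R$ and back costs $R^4-\frac43R^3+O(R^2)$. Therefore

$$\frac{J_{\rm base}-J}{J_{\rm base}-J^\star}\le O\Big(\frac{N+1}R\Big).$$

Letting $R\to\infty$ shows that no finite preview guarantees a factor below one for this plant.

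## VI. Conclusion

For unconstrained linear-quadratic tracking under Assumption 1, $N$ steps of preview can remove a guaranteed fraction $1-\gamma_N$ of the regret of LQR, and no larger fraction. A second forward filter attains this limit and gives the same reduction for any deterministic preview-free baseline. On controllable single-input plants, window-only anticipation has the separate limit $1-\mu_N^2$. With two or more slow poles, that limit is zero until the preview grows in proportion to their time constant. Explicit limits for multi-input window laws, and for references confined to a subspace, are not determined here.
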